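# Random Tangent Directions and the Weakest Constraint Qualification for Directionally Differentiable Programs with Sobolev Objectives

Claude

*Autonomous unpublished manuscript*

We determine the weakest constraint qualification for the Kuhn-Tucker rule in multiobjective programs on $\mathbb R^n$ whose objective is a quasicontinuous function of class $W^{1,q}$, $1<q<\infty$, with convex Dini derivative at the solution. We assume that the feasible set is closed, that the constraints have convex first order approximations, and that their multiplier cone is closed. The range $q\le n$, in which the objective may be discontinuous, is included. The qualification lies between those of Zangwill and Abadie, and uses a tangent cone in which both the direction and the step length are random. We compute this cone for closed subanalytic sets. For analytic constraints satisfying the Abadie but not the Zangwill condition, the rule holds for all such objectives if and only if $q\ge \ell+n/(\kappa-1)$. Here $\ell$ is the codimension of the linearized cone and $\kappa\ge2$ is its least generic order of contact with the feasible set.

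*Keywords:* Multiobjective programming, alternative theorems, Dini derivative, constraint qualification, Sobolev capacity

*2020 Mathematics Subject Classification:* 90C29, 90C46, 46E35, 31C15

## 1. Introduction

The constraint qualification needed for a Kuhn-Tucker rule depends on the regularity of the objective. Jiménez and Novo [11] prove the rule for multiobjective programs in two forms. For a Hadamard differentiable objective they use a condition of Abadie type: every direction of the linearized cone is tangent to the feasible set. For an objective that is only Dini differentiable they use a condition of Zangwill type: a dense set of rays of the linearized cone meets the feasible set arbitrarily near the solution. The second condition is much stronger. It fails, for instance, at the origin for every constraint $y=x^\kappa$ with integer $\kappa\ge2$.

Suppose that the objective is directionally differentiable at every point near the solution. If its partial derivatives are bounded, it is Lipschitz, hence Hadamard differentiable, and the Abadie condition is enough. We ask which qualification is needed when they are only in $L^q$, for example when the objective has a finite Dirichlet integral.

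Weakest qualifications are known for differentiable objectives. See Gould and Tolle [6] for scalar programs, and Haeser and Ramos [8] and Stein and Volk [14] for multiobjective ones. The rules under weak differentiability of Blot [3], Yilmaz [15], and Bachir and Lyu [2] require, when there are equality constraints, an objective that is respectively Fréchet differentiable, Hadamard differentiable or Lipschitz. Guo and Ye [7] treat non-Lipschitz objectives by limiting subgradients, under qualifications that involve the objective. None of these results answers our question.

The main difficulty occurs for $q\le n$. The objective may then be discontinuous, and its value at a feasible point says nothing about its value at a given nearby point. For $q\le n-1$, its Sobolev norm does not even control its values along a whole ray. We therefore replace a tangent direction by a probability distribution of directions, and we measure the distance to the feasible set in the dual Sobolev norm. Such distributions easily give a necessary optimality condition. Our main result is that the condition so obtained is exact.

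Section 2 contains the notations. In Section 3 we define the new tangent cone and prove two alternative theorems. In Section 4 we deduce the weakest constraint qualification, compute the cone for subanalytic sets, and find the critical exponent for analytic constraints. The endpoint $q=1$ is not treated, because the proof uses reflexivity.

## 2. Notations

Throughout, $n\ge2$, $1<q<\infty$, $\mathbb S$ is the unit sphere of $\mathbb R^n$, and $a^+=\max\{a,0\}$. Inequalities between vectors are understood componentwise. The set $M\subset\mathbb R^n$ is closed and $x_0\in M$. In the proofs we take $x_0=0$, and $b$ denotes a positive constant that may change from one occurrence to the next.

For $f:\mathbb R^n\to\mathbb R^p$, we write $x_0\in\operatorname{LWMin}(f,M)$ if no $x\in M$ near $x_0$ satisfies $f(x)<f(x_0)$. The function $f$ is Dini differentiable at $x_0$ if
$$Df(x_0,v)=\lim_{t\to0^+}[f(x_0+tv)-f(x_0)]/t$$
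exists and is finite for every $v$. When $Df_i(x_0,\cdot)$ is convex, $\partial_Df_i(x_0)$ denotes its subdifferential at $0$. As in [11], we use the cones
$$\begin{aligned}
T(M,x_0)&=\{v:\ \liminf_{t\to0^+}\operatorname{dist}(x_0+tv,M)/t=0\},\\
Z_s(M,x_0)&=\{v:\ x_0+t_iv\in M\text{ for some sequence }t_i\to0^+\},\\
Z(M,x_0)&=\{v:\ x_0+tv\in M\text{ for all small }t>0\}.
\end{aligned}$$

The norm of $W^{1,q}(\mathbb R^n)$ is $\|u\|=(\int|u|^q+|\nabla u|^q)^{1/q}$. The capacity of a set $A$ is the infimum of $\|u\|^q$ over the functions with $u\ge1$ almost everywhere on a neighborhood of $A$. Sets of capacity zero are called *polar*, and "q.e." means outside a polar set. A function is *quasicontinuous* if there are open sets of arbitrarily small capacity on whose complements it is continuous.

Polar sets are stable under dilations and countable unions. Points are polar if $q\le n$, and lines are polar if $q\le n-1$. If $q>n$, only the empty set is polar and quasicontinuity is continuity. We use the following facts [1, Chapters 2, 6 and 9].

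**(P1)** Every element of $W^{1,q}(\mathbb R^n)$ has a Borel quasicontinuous representative. Quasicontinuous representatives are unique q.e. and have Lebesgue points q.e. Norm convergence implies q.e. convergence of a subsequence of these representatives.

**(P2)** Let $O$ be open. A quasicontinuous $u\in W^{1,q}(\mathbb R^n)$ belongs to $W_0^{1,q}(O)$, the closure of $C_c^\infty(O)$, if and only if $u=0$ q.e. outside $O$.

**(P3)** Every Borel set that is not polar contains the compact support of a probability measure $\eta$ such that $\int u\,d\eta\le b\|u\|$ for all $u\in C_c^\infty(\mathbb R^n)$.

**(P4)** Let $\eta\ge0$ be a Radon measure on an open set $O$ with $\int u\,d\eta\le\varepsilon\|u\|$ for all $u\in C_c^\infty(O)$. Then $\eta$ vanishes on polar sets, and $\int|u|\,d\eta\le\varepsilon\|u\|$ for all quasicontinuous $u\in W_0^{1,q}(O)$.

To obtain (P4), one first mollifies $|u|$ for $u\in C_c^\infty(O)$. The resulting inequality shows that compact polar sets are null, and it extends by (P1) and Fatou's lemma.

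We put $X=W_0^{1,q}(\mathbb R^n\setminus M)$. This space is reflexive, and we always use quasicontinuous representatives of its elements.

**Definition 2.1.** A function $f:\mathbb R^n\to\mathbb R^p$ belongs to $\mathcal W_q$ if its components are quasicontinuous and of class $W^{1,q}$ on a neighborhood of $x_0$.

Without quasicontinuity one could redefine $f$ at will on a feasible set of measure zero. For the functions in our initial question, quasicontinuity is automatic.

**Proposition 2.2.** *Let $f:\mathbb R^n\to\mathbb R$ be Dini differentiable at every point of an open ball $B$ containing $x_0$. If $Df(\cdot,e_i)\in L^q(B)$ for the coordinate vectors $e_1,\dots,e_n$, then $f\in\mathcal W_q$.*

*Proof.* The function $f$ is separately continuous on $B$, hence Borel. On each line it is continuous and has finite one-sided derivatives, so it is differentiable outside a countable set. A function of this kind with integrable derivative is absolutely continuous [4, Section 6.3]. Thus $f$ is absolutely continuous on almost every line parallel to an axis. Its truncations belong to $W^{1,q}(B)$, and the Poincaré inequality, applied to them after subtracting a median of $f$, gives $f\in W^{1,q}(B)$.

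Let $\tilde f$ be a quasicontinuous representative and $x$ one of its Lebesgue points. As $t\to0^+$, the functions $v\mapsto f(x+tv)$ converge on the unit ball pointwise to $f(x)$ and in $L^1$ to $\tilde f(x)$. By (P1), $f=\tilde f$ q.e. □

For $q\le n$ these functions may be discontinuous at $x_0$. Take balls tending to $x_0$ such that each ray from $x_0$ meets at most one of them, and add smooth bumps of height $1$ and summable norms supported in these balls.

## 3. Alternative Theorems

We first define the tangent cone and prove the necessary condition associated with it. We then prove the converse.

**Definition 3.1.** Let $\pi$ be a Borel probability measure on $\mathbb S$. An *$\varepsilon$-lift* of $\pi$ is a probability measure $\sigma$ on $(0,\varepsilon]\times\mathbb S$ whose second marginal is $\pi$. We call $\pi$ a *tangent distribution* if, for every $\varepsilon>0$, it has an $\varepsilon$-lift $\sigma$ such that
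$$\int\frac{u(x_0+tv)}{t}\,d\sigma(t,v)\le\varepsilon\|u\|\qquad\forall u\in C_c^\infty(\mathbb R^n\setminus M).\tag{1}$$
We denote by $T_q(M,x_0)$ the smallest closed cone containing $0$ and the supports of all tangent distributions.

If $\sigma$ is a point mass and $\|u\|$ is replaced by the Lipschitz constant of $u$, then (1) becomes $\operatorname{dist}(x_0+tv,M)\le\varepsilon t$. This is the condition defining $T(M,x_0)$. Multiplying $u$ by a fixed cutoff function shows that $T_q(M,x_0)$ depends only on the part of $M$ near $x_0$.

**Lemma 3.2.** *Let $\pi$ be a tangent distribution, and let $u\in X$ be nonnegative and vanish at every point of $M$. Then*
$$\liminf_{t\to0^+}u(x_0+tv)/t=0\quad\text{for }\pi\text{-almost every }v.$$

*Proof.* There is a Borel polar set $P$ outside which $u$ is Borel. Put $\bar u=+\infty$ on $P\setminus M$ and $\bar u=u$ elsewhere. Then $\bar u$ is Borel and $\bar u\ge u$.

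Choose $\sigma_j$ as in (1) with $\varepsilon=2^{-j}$. Apply (P4) to the image of $t^{-1}\sigma_j$ under $(t,v)\mapsto tv$, restricted to $\mathbb R^n\setminus M$. This gives
$$\int t^{-1}\bar u(tv)\,d\sigma_j\le2^{-j}\|u\|.$$
Disintegrate $\sigma_j$ over $\pi$ into probabilities $\sigma_{j,v}$ on $(0,2^{-j}]$, and sum over $j$. We obtain $\int t^{-1}\bar u(tv)\,d\sigma_{j,v}(t)\to0$ for $\pi$-almost every $v$. For such $v$ there are $t_j\in(0,2^{-j}]$ with $u(t_jv)/t_j\to0$. □

**Proposition 3.3.** *If $1<q<\tilde q<\infty$, then*
$$\operatorname{cl}Z_s(M,x_0)\subset T_q(M,x_0)\subset T_{\tilde q}(M,x_0)\subset T(M,x_0).$$

*Proof.* If $tv\in M$, the left side of (1) vanishes for the point mass at $(t,v)$. Hence the point mass at any unit vector of $Z_s(M,0)$ is a tangent distribution. The second inclusion follows from Hölder's inequality after a cutoff. The third follows from Lemma 3.2 applied to $u(x)=\min\{\operatorname{dist}(x,M),(1-|x|)^+\}$. □

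**Definition 3.4.** A set $E\subset\mathbb S$ is *detachable* if there is $u\in X$, vanishing at every point of $M$, such that $0\le u(x)\le|x-x_0|$ for all $x$ and, for each $v\in E$,
$$u(x_0+tv)=t\quad\text{for all sufficiently small }t>0.$$
We then say that $u$ *detaches* $E$. No uniformity in $v$ is required.

**Lemma 3.5.**

*(i) A countable union of detachable sets is detachable. If each set is detached by a continuous function, so is the union.*

*(ii) Let $E\subset\mathbb S\setminus Z_s(M,x_0)$ and $\delta>0$. If some $u\in X$ satisfies $u(x)\ge|x-x_0|$ q.e. on $\Gamma=\{x_0+tv:\ v\in E,\ 0<t<\delta\}$, then $E$ is detachable.*

*Proof.* (i) Let $u_i$ detach $E_i$, and put $u_i'=\min\{u_i,(\delta_i-|x|)^+\}$. This function vanishes for $|x|\ge\delta_i$, and $|\nabla u_i'|\le|\nabla u_i|+1$. We can therefore choose $0<\delta_i\le2^{-i}$ with $\|u_i'\|\le2^{-i}$. The series $\sum u_i'$ converges uniformly and in norm, and $\min\{|x|,\sum u_i'\}$ detaches $\bigcup E_i$.

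(ii) Redefine $\min\{|u|,|x|\}$ to be $0$ on $M$ and $|x|$ on $\Gamma\setminus M$. By (P2) and the hypothesis, only a polar set is affected, so quasicontinuity is preserved. The new function detaches $E$, because every ray with direction in $E$ has an initial open segment disjoint from $M$. □

**Theorem 3.6.** *Let $E\subset\mathbb S$ be a countable union of compact sets. Exactly one of the following propositions holds:*

*(a) There is a tangent distribution $\pi$ with $\pi(E)>0$.*

*(b) $E$ is detachable.*

*Proof.* The two propositions are incompatible by Lemma 3.2. Suppose that (a) is false. By Lemma 3.5(i) we may assume that $E$ is compact. The proof of Proposition 3.3 shows that $E\cap Z_s(M,0)=\emptyset$.

*Step 1: a complete space of distributions.* For a probability measure $\pi$ on $E$ put
$$\hat\pi(u)=\int_1^2\!\int u(tv)\,d\pi(v)\,dt,\qquad u\in C_c^\infty(\mathbb R^n).$$
Let $\mathcal P$ be the convex set, possibly empty, of those $\pi$ for which $\hat\pi$ is bounded for the norm $\|\cdot\|$. Give $\mathcal P$ the distance $\|\hat\pi-\hat\pi'\|_*$ induced by the dual of $W^{1,q}(\mathbb R^n)$.

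This dual is separable, so $\mathcal P$ is separable. It is also complete. Indeed, a Cauchy sequence has a subsequence converging weakly to a probability $\pi$ on the compact set $E$, and $\hat\pi$ agrees on $C_c^\infty(\mathbb R^n)$ with the norm limit.

Let $\pi\in\mathcal P$. By (P4) and dilation, the image of $dt\otimes\pi$ vanishes on polar sets. Moreover, for each $s>0$,
$$\int_s^{2s}\!\int|u(tv)|\,d\pi(v)\,dt\le b_{s,\pi}\|u\|\qquad\forall u\in X.\tag{2}$$

*Step 2: a convex family of lifts.* Fix an integer $j\ge1$. Enumerate as $\rho_1,\rho_2,\dots$ the rational translates and rescalings of a fixed smooth mollifier whose support lies in some interval $(s_i,2s_i)\subset(0,1/j)$. They are probability densities, and for locally integrable $\psi$,
$$\int\psi\rho_i\,dt\ge1\ \ \forall i\quad\Longrightarrow\quad\psi\ge1\text{ almost everywhere on }(0,1/j).\tag{3}$$

For $\pi\in\mathcal P$, let $\mathcal L_j(\pi)\subset X^*$ consist of the functionals
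$$\Lambda(u)=\sum_i\iint\frac{u(tv)}t\,\rho_i(t)\,dt\,d\pi_i(v),\tag{4}$$
where $\pi=\sum_i\pi_i$ is a finite decomposition into nonnegative measures. They are bounded by (2). For $0\le\theta\le1$ we clearly have
$$\theta\mathcal L_j(\pi)+(1-\theta)\mathcal L_j(\pi')\subset\mathcal L_j(\theta\pi+(1-\theta)\pi').\tag{5}$$

Put $\varepsilon_j(\pi)=\inf\{\|\Lambda\|_{X^*}:\Lambda\in\mathcal L_j(\pi)\}$. Each functional (4) comes from a $(1/j)$-lift of $\pi$, and no element of $\mathcal P$ is a tangent distribution. Therefore
$$\mathcal P=\bigcup_j\mathcal C_j,\qquad\mathcal C_j=\{\pi\in\mathcal P:\ \varepsilon_j(\pi)\ge1/j\}.\tag{6}$$

We claim that $\mathcal C_j$ is closed. Write $\pi_i=a_i\pi$, where $a=(a_i)$ is a Borel map from $\mathbb S$ into a finite dimensional simplex. Such a map is the $\pi$-almost everywhere limit of smooth maps into the same simplex. By (2) and dominated convergence, the corresponding functionals converge at each $u\in X$. Since $X$ is reflexive, they converge weakly in $X^*$. The functionals with smooth $a$ form a convex set, so by Mazur's theorem they are norm dense in $\mathcal L_j(\pi)$.

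For a fixed smooth $a$, the substitution $t=s_i\tau$ gives
$$\Lambda(u)=\sum_i\hat\pi(w_i),\qquad w_i(x)=u(s_ix)\,a_i(x/|x|)\,\rho_i(s_i|x|)/|x|.$$
Here $\|w_i\|\le b\|u\|$, with $b$ independent of $\pi$. Hence $\|\Lambda\|_{X^*}$ depends continuously on $\pi\in\mathcal P$. Thus $\varepsilon_j$ is an infimum of continuous functions, and the claim follows.

*Step 3: separation.* Let $\mathcal B\subset\mathcal C_j$ be nonempty and convex. We show that there is a Borel detachable set $E'\subset E$ such that
$$\pi(E')>0\qquad\forall\pi\in\mathcal B.\tag{7}$$

By (5), the set $\bigcup_{\pi\in\mathcal B}\mathcal L_j(\pi)$ is convex. Its distance from $0$ is at least $1/j$. Separation and reflexivity give $u\in X$ with $\Lambda(u)\ge1$ for every $\Lambda$ in this set. Replacing $u$ by $|u|$, we may take it nonnegative and Borel. Define the Borel set
$$E'=\Big\{v\in E:\ \int_0^{1/j}(t-u(tv))^+\,dt=0\Big\}.$$

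Suppose that $\pi\in\mathcal B$ and $\pi(E')=0$. The functions $\beta_i(v)=\int t^{-1}u(tv)\rho_i(t)\,dt$ are $\pi$-integrable. By (2) and (3), $\inf_i\beta_i<1$ holds $\pi$-almost everywhere. Hence $\int\min_{i\le l}\beta_i\,d\pi<1$ for some $l$. Decomposing $\pi$ according to the first index that attains this minimum gives $\Lambda\in\mathcal L_j(\pi)$ with $\Lambda(u)<1$. This contradiction proves (7).

By Lemma 3.5(ii), $E'$ is detachable provided that the Borel set
$$A=\{tv:\ v\in E',\ 0<t<1/j,\ u(tv)<t\}$$
is polar. Suppose it is not, and take $\eta$ supported in $A$ as in (P3). Let $w=\chi\,(|x|-u)^+$, where $\chi\ge0$ is a smooth cutoff equal to $1$ on the unit ball.

Dilations act continuously on $W^{1,q}(\mathbb R^n)$. By (P4), the function $s\mapsto\int w(sx)\,d\eta(x)$ is therefore continuous for $s>0$, and it is positive at $s=1$. But for each $x\in A$, the definition of $E'$ gives $w(sx)=0$ for almost every $s\in(0,1)$. This contradicts Fubini's theorem.

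*Step 4: exhaustion.* Fix a countable base of $\mathcal P$. For each basic open set for which it is possible, choose a Borel detachable subset of $E$ that has positive measure for every $\pi$ in that open set. Let $E_0$ be the union of the chosen sets. It is Borel and detachable. We claim that
$$\pi(E_0)>0\qquad\forall\pi\in\mathcal P.\tag{8}$$

Otherwise, the closure $\mathcal K$ of $\{\pi\in\mathcal P:\pi(E_0)=0\}$ is nonempty, convex and complete. By (6) and Baire's theorem, there are an open ball $\mathcal O$ of $\mathcal P$ and an index $j$ with $\emptyset\ne\mathcal O\cap\mathcal K\subset\mathcal C_j$.

Apply Step 3 to $\mathcal B=\mathcal O\cap\mathcal K$. The detachable set $E_0\cup E'$ has positive measure for every $\pi\in\mathcal O$. A choice was therefore made for every basic open set contained in $\mathcal O$. It follows that $\pi(E_0)>0$ throughout $\mathcal O$, which contradicts $\mathcal O\cap\mathcal K\ne\emptyset$.

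*Step 5: the remaining directions.* We show that $\{tv:\ v\in E\setminus E_0,\ 0<t<1\}$ is polar. If it is not, take $\eta$ as in (P3), and let $\delta>0$ be the minimum of $|x|$ on its support. The image $\pi$ of $\eta$ under $x\mapsto x/|x|$ is concentrated on $E\setminus E_0$, and
$$|\hat\pi(u)|\le\int_1^{2/\delta}\!\int|u(sx)|\,d\eta(x)\,ds\le b\|u\|.$$
Thus $\pi\in\mathcal P$, contrary to (8).

Lemma 3.5(ii), with $u=0$, now shows that $E\setminus E_0$ is detachable. So is $E$, by Lemma 3.5(i). □

Combining Mazur's theorem with a category argument, to obtain either a measure or a countable decomposition, is an idea from the theory of sets of uniqueness for trigonometric series; see Kechris and Louveau [12]. Here Baire's theorem is applied to distributions in the dual Sobolev norm, so no continuity of the functions is needed.

The second alternative theorem describes all convex Dini derivatives that can occur at a minimum.

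**Theorem 3.7.** *Let $\varphi:\mathbb R^n\to\mathbb R^p$ have sublinear components. Exactly one of the following propositions holds:*

*(a) There is $v\in T_q(M,x_0)$ with $\varphi(v)<0$.*

*(b) There is $f\in\mathcal W_q$ with $Df(x_0,\cdot)=\varphi$ and $x_0\in\operatorname{LWMin}(f,M)$.*

*Proof.* Put $\Phi=(-\max_i\varphi_i)^+$. This function is Lipschitz and positively homogeneous, and $\Phi(v)>0$ means $\varphi(v)<0$.

Suppose that (b) holds. Let $\chi\ge0$ be a smooth cutoff with small support, equal to $1$ near $0$. The function $u=\chi\,(-\max_i[f_i-f_i(0)])^+$ vanishes on $M$, so it belongs to $X$ by (P2). Also $u(tv)/t\to\Phi(v)$ for every $v$. By Lemma 3.2, the continuous function $\Phi$ vanishes on the support of every tangent distribution. It therefore vanishes on $T_q(M,0)$, and (a) is false.

Suppose that (a) is false. The open set $E=\{v\in\mathbb S:\Phi(v)>0\}$ is null for every tangent distribution. By Theorem 3.6, some $u$ detaches it. Put
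$$w(x)=\Phi(x)\Big(1-\frac{u(x)}{|x|}\Big),\quad w(0)=0,\qquad f_i=\varphi_i+w.\tag{9}$$
Since $0\le u\le|x|$, we have $0\le w\le b|x|$ and $|\nabla w|\le b(1+|\nabla u|)$. Hence $f\in\mathcal W_q$. On every ray, $w$ vanishes near $0$, so $Df(0,\cdot)=\varphi$. On $M$ we have $\max_if_i=\max_i\varphi_i+\Phi\ge0$, while $f(0)=0$. Thus (b) holds. □

## 4. Optimality conditions

We now consider the program
$$\text{(P)}\qquad\operatorname{Min}\{f(x):\ x\in M\},\qquad M=\{x\in Q:\ g(x)\le0,\ h(x)=0\},$$
where $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^r$ and $Q\subset\mathbb R^n$. Let $J_0$ be the set of active indexes at $x_0\in M$. We assume the following.

**(H1)** $M$ is closed and $T(Q,x_0)$ is convex.

**(H2)** The functions $g_j$, $j\in J_0$, have convex Dini derivatives at $x_0$, and each $h_k$ has a linear Dini derivative $\langle c_k,\cdot\rangle$.

**(H3)** With $N(Q,x_0)$ the polar cone of $T(Q,x_0)$, the multiplier cone
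$$\operatorname{cone}\operatorname{co}\Big(\bigcup_{j\in J_0}\partial_Dg_j(x_0)\Big)+\operatorname{lin}\{c_1,\dots,c_r\}+N(Q,x_0)$$
is closed.

Apart from the closedness of $M$, these hypotheses are also made in [11, Theorems 4.1(iii) and 4.5(iii)]. The linearized cone is
$$C=\{v\in T(Q,x_0):\ Dg_j(x_0,v)\le0\ \forall j\in J_0,\ Dh(x_0,v)=0\}.$$
The Kuhn-Tucker rule asserts that there are $\lambda\ge0$ with $\lambda\ne0$, $\mu\ge0$ and $\nu$ such that
$$0\in\sum_{i=1}^p\lambda_i\partial_Df_i(x_0)+\sum_{j\in J_0}\mu_j\partial_Dg_j(x_0)+\sum_{k=1}^r\nu_kc_k+N(Q,x_0).\tag{KT}$$

Suppose that $f$ has a convex Dini derivative at $x_0$. By [11, Theorems 3.12 and 3.13], under the above hypotheses (KT) is equivalent to the following condition:
$$\text{no }v\in C\text{ satisfies }Df(x_0,v)<0.\tag{10}$$

**Theorem 4.1.** *Under (H1)–(H3), the following propositions are equivalent:*

*(a) $C\subset T_q(M,x_0)$.*

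*(b) For every $p$, (KT) holds for every $f\in\mathcal W_q$ that has a convex Dini derivative at $x_0$ and satisfies $x_0\in\operatorname{LWMin}(f,M)$.*

*(c) Proposition (b) holds for $p=1$.*

*(d) Proposition (b) holds for $p=n$ and objectives with linear Dini derivative at $x_0$.*

*Proof.* By Theorem 3.7, (a) gives (10) for every objective in (b). Thus (a) implies (b), which contains (c) and (d).

Suppose that $v\in C\setminus T_q(M,0)$. Choose a basis whose average is $v$, with its vectors so close to $v$ that the cone they span meets $T_q(M,0)$ only at $0$. Let $-\varphi_1,\dots,-\varphi_n$ be the dual basis. The set $\{\varphi<0\}$ contains $v$ and is disjoint from $T_q(M,0)$. Theorem 3.7, applied to $\varphi$ and to $\max_i\varphi_i$, gives objectives for which (10) fails. So (d) and (c) are false. □

**Remark 4.2.** By Proposition 3.3, condition (a) follows from the extended Zangwill qualification $\operatorname{cl}Z_s(M,x_0)=C$ of [11]. It implies the extended Abadie qualification $C\subset T(M,x_0)$. Both implications are strict, by Example 4.5(a). Theorem 4.1 is the counterpart for $\mathcal W_q$ of the theorem of Gould and Tolle [6].

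We next compute the cone when $M$ is subanalytic near $x_0$. After intersecting $M$ with a small closed ball, we can use the following properties of globally subanalytic sets and maps [5, Section 4].

- Such sets have finite $C^1$ stratifications, and $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty $A$.
- Families of nonempty sets have selections in the same class, and maps are continuous outside a set of lower dimension.
- For $v\ne0$, either $v\in Z(M,x_0)$, or $\operatorname{dist}(x_0+tv,M)\sim at^{\operatorname{ord}(v)}$ with $a>0$ and rational $\operatorname{ord}(v)\ge1$. Only finitely many orders occur.

We put $\operatorname{ord}(v)=\infty$ for nonzero $v\in Z(M,x_0)$. For rational $\kappa\ge1$, the set $V_\kappa=\{v\ne0:\operatorname{ord}(v)\ge\kappa\}$ is a globally subanalytic cone. Its local codimension in $\mathbb R^n$ at $v$ is denoted by $\operatorname{codim}_vV_\kappa$.

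**Theorem 4.3.** *If $M$ is closed and subanalytic near $x_0$, then*
$$T_q(M,x_0)=\operatorname{cl}\bigg(Z(M,x_0)\cup\bigcup_{\kappa\in\mathbb Q,\ \kappa>1}\Big\{v\in V_\kappa:\ q\ge\operatorname{codim}_vV_\kappa+\frac n{\kappa-1}\Big\}\bigg).\tag{11}$$
*Moreover, $\mathbb S\setminus T_q(M,x_0)$ is detached by a continuous function.*

*Proof.* Let $K$ be the right side of (11).

*The inclusion $K\subset T_q(M,0)$.* By Proposition 3.3, it is enough to consider a unit vector $v_0\in V_\kappa$ such that
$$(\kappa-1)(q-\ell)\ge n,\qquad\ell=\operatorname{codim}_{v_0}V_\kappa,\quad\kappa>1.\tag{12}$$
Put $d=n-\ell$. We construct tangent distributions supported arbitrarily near $v_0$.

There are points arbitrarily near $v_0$ at which $V_\kappa$ is a $C^1$ manifold of dimension $d$. Choose orthogonal coordinates $\mathbb R^d\times\mathbb R^\ell$ whose first factor is the tangent space at one of them. Then $V_\kappa$ contains a graph
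$$\gamma(y)=(y,\zeta(y)),\qquad y\in U.$$
Here $U\subset\mathbb R^d\setminus\{0\}$ is an open cone, $\zeta$ is Lipschitz, positively homogeneous and globally subanalytic, and all directions of the graph are as close to $v_0$ as we wish.

The set $\Theta$ of unit vectors of $U$ is covered by the relatively closed sets
$$\{\theta:\ \operatorname{dist}(\gamma(\tau\theta),M)\le j\tau^\kappa\ \ \forall\tau\in(0,1/j]\},\qquad j=1,2,\dots$$
By Baire's theorem, after shrinking $U$ we have $\operatorname{dist}(\gamma(y),M)\le b_0|y|^\kappa$ for all small $y\in U$.

Let $\xi(y)=(\xi'(y),\xi''(y))$ be a globally subanalytic choice of a point of $M$ nearest to $\gamma(y)$. In the coordinates $y=\tau\theta$, its discontinuity set has dimension less than $d$. The closure of that set meets $\{0\}\times\Theta$ in dimension less than $d-1$. After shrinking $U$ again, $\xi$ is therefore continuous at all small $y\in U$.

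Let $y$ be small and lie in a narrower open cone. Since $\kappa>1$, the closed ball with center $y$ and radius $2^\kappa b_0|y|^\kappa$ lies in $U$, and $y'\mapsto y+y'-\xi'(y')$ maps it into itself. As in Halkin [9], we apply Brouwer's theorem, and obtain $y'$ in this ball with $\xi'(y')=y$. Call the narrower cone $U$. Since $\zeta$ is Lipschitz, we have shown that for each small $y\in U$ there is $z$ with
$$(y,z)\in M,\qquad|z-\zeta(y)|\le b|y|^\kappa.\tag{13}$$

If $\ell=0$, this gives $U\subset Z(M,0)$, and we are done. Let $\ell\ge1$ and $u\in C_c^\infty(\mathbb R^n\setminus M)$. Put $\psi(y)=\|\nabla u(y,\cdot)\|_{L^q(\mathbb R^\ell)}$, so that $\|\psi\|_{L^q(\mathbb R^d)}\le\|u\|$. Condition (12) gives $q>\ell$ and $\kappa(1-\ell/q)-1\ge d/q$. By (13) and Morrey's inequality in $\mathbb R^\ell$,
$$\frac{|u(\gamma(y))|}{|\gamma(y)|}\le b|y|^{\kappa(1-\ell/q)-1}\psi(y)\le b|y|^{d/q}\psi(y).$$

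For small $\delta$, choose $y$ at random in $U_\delta=\{y\in U:\delta^2<|y|<\delta\}$, with density proportional to $|y|^{-d}$. Let $\sigma_\delta$ be the law of $(|\gamma(y)|,\gamma(y)/|\gamma(y)|)$. Its second marginal $\pi$ does not depend on $\delta$, and $\sigma_\delta$ is a $b\delta$-lift of $\pi$. Hölder's inequality gives
$$\int\frac{|u(tv)|}t\,d\sigma_\delta\le\frac b{\log(1/\delta)}\int_{U_\delta}|y|^{-d(1-1/q)}\psi(y)\,dy\le\frac{b\|u\|}{(\log(1/\delta))^{1/q}}.$$
Letting $\delta\to0$ shows that $\pi$ is a tangent distribution. Hence $v_0\in T_q(M,0)$.

*The inclusion $T_q(M,0)\subset K$.* Stratify each set $V_\kappa\cap\mathbb S$, and exhaust each stratum $\Sigma$ by increasing compact sets $\Sigma_j$.

Let $v\in\mathbb S\setminus K$, so that $\kappa=\operatorname{ord}(v)$ is finite. Let $\Sigma$ be the stratum of $V_\kappa\cap\mathbb S$ containing $v$, and let $\ell$ be its codimension in $\mathbb S$. Then $\ell\ge\operatorname{codim}_vV_\kappa$. Since $v\notin K$, we have
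$$(\kappa-1)(q-\ell)<n,\tag{14}$$
which is also true when $\kappa=1$. For large $j$, the vector $v$ belongs to the compact set
$$E=\{v'\in\Sigma_j:\ \operatorname{dist}(tv',M)\ge t^\kappa/j\ \ \forall t\in(0,1/j]\}.$$
Only countably many sets $E$ arise in this way. For each of them define
$$u(x)=|x|\big(1-j|x|^{1-\kappa}\operatorname{dist}(x/|x|,E)\big)^+,\qquad u(0)=0.$$

This function is continuous and equals $|x|$ on the rays of $E$. If $t=|x|\le1/j$ and $u(x)>0$, then $|x-tv'|<t^\kappa/j$ for some $v'\in E$, so $x\notin M$.

At radius $t\le 1$, the set $\{u>0\}$ has angular measure at most $bt^{(\kappa-1)\ell}$, and on it $|\nabla u|\le bt^{1-\kappa}$. By (14),
$$\int_{|x|<1}|\nabla u|^q\le b\int_0^1t^{n-1-(\kappa-1)(q-\ell)}\,dt<\infty.$$
Thus $\min\{u,(1/j-|x|)^+\}$ detaches $E$.

By Lemma 3.5(i), a continuous function detaches $\mathbb S\setminus K$. By Lemma 3.2, every tangent distribution is then supported in $K$. □

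For analytic constraints, formula (11) reduces the qualification to one inequality.

**Theorem 4.4.** *Let $Q=\mathbb R^n$ and let $g$ and $h$ be real analytic. Suppose that $C=T(M,x_0)$ and $C\ne\operatorname{cl}Z_s(M,x_0)$. Put $\ell=n-\dim C$. Let $\kappa$ be the least value that $\operatorname{ord}$ takes identically on some nonempty relatively open subset of $C\setminus\{0\}$. Then:*

*(i) $2\le\kappa<\infty$.*

*(ii) The equivalent propositions of Theorem 4.1 hold if and only if*
$$q\ge\ell+\frac n{\kappa-1}.\tag{15}$$

*(iii) If (15) fails, there is a continuous $f:\mathbb R^n\to\mathbb R^n$ in $\mathcal W_q$, of class $C^\infty$ outside $x_0$ and Gâteaux differentiable at $x_0$, such that $x_0\in\operatorname{LWMin}(f,M)$ and (KT) is false.*

*Proof.* Hypotheses (H1)–(H3) hold, the multiplier cone being polyhedral. The finitely many level sets of $\operatorname{ord}$ partition $C\setminus\{0\}$ into subanalytic cones, and the union of their interiors relative to $C$ is dense in $C$. Let $\Gamma$ be the interior, relative to $C$, of the level set of $\kappa$.

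(i) If $\kappa=\infty$, then $Z(M,0)$ is dense in $C$, contrary to the hypothesis. By Baire's theorem, there are a nonempty relatively open set $\Gamma'\subset\Gamma$ and $a,\delta>0$ such that
$$\operatorname{dist}(tv,M)\ge at^\kappa\qquad\forall v\in\Gamma',\ 0<t<\delta.$$

A small $x\in M$ violates the linear constraints defining $C$ by at most $b|x|^2$. By Hoffman's theorem [10], the distance to a polyhedron is at most a constant times this violation. Hence $\operatorname{dist}(x,C)\le b|x|^2$.

Take $v\in\Gamma'$. Since $v\in T(M,0)$, there are $x_i\in M$ and $t_i\to0^+$ with $x_i/t_i\to v$. Let $t_iv_i$ be the projection of $x_i$ onto $C$. Then $v_i\to v$, so $v_i\in\Gamma'$ for large $i$, and
$$at_i^\kappa\le|t_iv_i-x_i|\le bt_i^2.$$
Thus $\kappa\ge2$.

(ii) The set $V_\kappa$ is contained in $C$ and contains a dense relatively open subset of $C$. If (15) holds, formula (11) therefore gives $C\subset T_q(M,0)$.

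Suppose that (15) fails. A vector of $\Gamma$ is not in $Z(M,0)$, and it lies in $V_{\kappa'}$ only for $\kappa'\le\kappa$. For $\kappa'>1$ we have $V_{\kappa'}\subset C$, so its codimension is at least $\ell$. The set whose closure is taken in (11) is thus contained in $C\setminus\Gamma$, which is closed. Hence $C\not\subset T_q(M,0)$.

(iii) Take the linear map $\varphi$ from the proof of Theorem 4.1. By Theorem 4.3, the function $w$ in (9) can be chosen continuous. Using a locally finite partition of unity on $\mathbb R^n\setminus\{0\}$ and mollifying each piece finely enough, we obtain $\tilde w$, smooth outside $0$, with
$$|\tilde w(x)-w(x)|\le|x|^2,\qquad\|\tilde w-w\|\le1.$$
The functions $f_i=\varphi_i+\tilde w+|x|^2$ have the required properties. □

By Proposition 2.2 and part (iii), inequality (15) is also the exact condition for everywhere directionally differentiable objectives with partial derivatives in $L^q$ and convex derivative at $x_0$. By part (i), it always holds when $q\ge n+\ell$.

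**Example 4.5.** In each case $x_0=0$.

(a) Let the only constraint be $h=0$, with $h$ analytic and $\nabla h(0)$ onto $\mathbb R^r$. Near $0$, $\operatorname{dist}(x,M)$ is comparable to $|h(x)|$. So $\ell=r$, and $\kappa$ is the order of vanishing of $h$ on $\operatorname{Ker}\nabla h(0)$, provided that this restriction is not zero. For the hypersurface
$$x_n=x_1^\kappa+\dots+x_{n-1}^\kappa,\qquad\kappa=2,3,\dots,$$
the Abadie condition holds, the Zangwill condition fails, and the critical exponent is $1+n/(\kappa-1)$. In particular, the rule holds for all objectives in Theorem 4.1(b) with $q=2$ exactly when $\kappa\ge n+1$.

(b) Random directions cannot be replaced by single ones. If $q\le n-1$, rays are polar. By (P4), a point mass at $v$ is then a tangent distribution only if $v\in Z_s(M,0)$. Take the hypersurface in (a) with $n\ge3$ and even $\kappa\ge n+1$, and let $q=2$. No point mass is a tangent distribution, yet $T_2(M,0)$ is the whole tangent hyperplane.

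(c) Consider the surface $x_3=x_1x_2+x_1^7+x_2^7$ in $\mathbb R^3$. The order of contact is $7$ along the $x_1$ and $x_2$ axes, and $2$ along the other tangent directions. By (11),
$$T_q(M,0)=\begin{cases}\{0\}&\text{if }q<5/2,\\ \{v:\ v_3=0,\ v_1v_2=0\}&\text{if }5/2\le q<4,\\ \{v:\ v_3=0\}&\text{if }q\ge4.\end{cases}$$
By Theorem 3.7, the Lagrange rule holds for all scalar objectives in $\mathcal W_q$ that are Gâteaux differentiable at $0$ if and only if $q\ge5/2$. For two such objectives, (KT) always holds if and only if $q\ge4$, as the choice $\varphi(v)=(v_1,v_2)$ shows.

(d) For general closed sets, orders of contact do not determine the cone. Let $M$ be the hypersurface in (b). Choose a closed countable set $M'\subset M$ containing $0$, with $\operatorname{dist}(x,M')\le e^{-1/|x|}$ for all small nonzero $x\in M$. Every ray has the same order of contact with $M'$ as with $M$. However, for $q=2$ the set $M'$ is polar, and $Z_s(M',0)=\{0\}$. By (P2) and Lemma 3.5(ii), the whole sphere is detachable for $M'$. Thus $T_2(M',0)=\{0\}$, while $T_2(M,0)$ is a hyperplane.
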